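\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the output states attainable by quantum linear systems from photon-Gaussian input fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and James showed that a stable quantum linear system maps photon-Gaussian states to photon-Gaussian states, through one transfer relation for the pulses and one for the spectral density. We prove a converse for inputs whose Gaussian part is stationary with bounded spectral density. Call a state attainable if it is a limit, on every finite set of modes, of steady-state outputs of stable systems with finitely many oscillators. If auxiliary vacuum channels may be used and discarded, the attainable states are exactly those given by the two relations with the transfer function replaced by an arbitrary bounded causal filter $F$, and the spectral identity relaxed to $R_{out}\geq FR_{in}F^\dag$. Without auxiliary channels, we determine all attainable states whose symmetrized spectral density has the same determinant as that of the input. When both Gaussian parts are pure, auxiliary channels make no difference. The main tool is an approximation theorem of Carath\'eodory type in an indefinite metric, with stable and uniformly bounded approximants. The class of inputs contains every density operator on Fock space. For this class the forward relations hold under a condition that is weaker than asymptotic stability and is also necessary.
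\end{abstract}

\tableofcontents

\section{Introduction}

A stable classical linear system with transfer function $\Xi$ changes the spectral density of a stationary input according to
\begin{equation}\label{eq:R}
R_{out}[i\omega]=\Xi[i\omega]R_{in}[i\omega]\Xi[i\omega]^\dag .
\end{equation}
In analysis one is given $\Xi$ and computes the output. In design one asks which outputs can be produced from a given input, and spectral factorization supplies the answer \cite{AM79}. The design question is more restrictive for quantum linear systems \cite{JNP08,GJN10}, because their transfer functions must preserve the commutation relations as well as being causal.

Quantum inputs also carry more than a spectral density. Building on Milburn's work \cite{Milburn08}, Zhang and James \cite{ZJ13} introduced the photon-Gaussian states $\rho_{\xi,R}$. These are obtained by applying creation and annihilation operators with pulse shapes $\xi$ to a stationary Gaussian state with spectral density $R$. Their main theorem \cite[Theorem 5]{ZJ13} says that an asymptotically stable system maps such a state to another one in steady state, according to (\ref{eq:R}) and
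\begin{equation}\label{eq:xi}
\xi_{out}[i\omega]=\Xi[i\omega]\xi_{in}[i\omega].
\end{equation}
Zhang extended this to multi-photon inputs \cite{Zhang14,Zhang17}; see also the survey \cite{ZD22}. Tziperman et al.\ \cite{TCKM23} and Christiansen et al.\ \cite{CMH26} computed the response of a quadratic device to a pulse in an arbitrary quantum state. All of these results start from a given system. In the other direction, \cite[Theorem 6]{ZJ13} gives a sufficient condition for reshaping a single photon with a passive system, and \cite{ZJ13} proposes synthesis for photon-Gaussian states as a further problem.

In this paper we turn the transfer theorem into a characterization. We write the characteristic function of a state as a stationary Gaussian factor, with bounded spectral density $R$, times a factor $q$ that describes the pulses. Our main result is Theorem \ref{thm:main}.
\begin{itemize}
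\item With auxiliary vacuum channels, the limits of steady-state outputs are exactly the states with
\begin{equation}\label{eq:intro}
q_{out}(f)=q_{in}(F^\dag f),\qquad R_{out}\geq FR_{in}F^\dag
\end{equation}
for some bounded causal filter $F$.
\item Without auxiliary channels, the determinant of the symmetrized spectral density is conserved by every system, and it cannot decrease in a limit. We determine all limits in which it is conserved.
\item If the input and the target have pure Gaussian parts, then (\ref{eq:intro}) is necessary and sufficient even without auxiliary channels.
\end{itemize}
The filter $F$ need not be rational, and it need not preserve the commutation relations. The inequality in (\ref{eq:intro}) is a convex constraint on $F$. As one consequence, some photon-Gaussian states cannot be approached from any photon input (Example 3).

Theorem \ref{thm:main} also contains the forward theorem, for a larger class of inputs and under the exact stability condition. That part is elementary. The substance of the paper is the converse.

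Several ingredients have precedents. At a fixed frequency, the inequality in (\ref{eq:intro}) is the complete positivity condition for a Gaussian channel, and the dilation we use at each frequency is of the standard kind \cite{CEGH08}. Rational filters are known to become physically realizable when noise channels are added \cite{JNP08,VP15}. Causal unitary dilations for a different notion of time-invariant channel are studied in \cite{HS26}.

For passive systems, the approximation step that we need is the matrix form of Carath\'eodory's theorem on rational inner functions; see \cite{ABJK22}. Two results treat the indefinite metric that active systems require. Alpay et al.\ \cite{ABJK22} approximate $J$-contractive functions, and functions with finitely many negative squares, by rational $J$-unitary functions. Tabak, Hamerly and Mabuchi \cite{THM18} approximate certain delayed feedback networks by cascades. Both obtain convergence on compact sets. Convergence of output states requires approximants that are stable and uniformly bounded on the whole frequency axis. Theorem \ref{thm:approx} provides these, and it controls the output spectral density at the same time.

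\emph{Notation.} For a matrix $X$, $X^\#$ is the entrywise conjugate and $X^\dag$ the conjugate transpose. We work in quadratures and put
\[
\Theta_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\qquad J_k=i\Theta_k,\qquad X^\flat=JX^\dag J,
\]
omitting the subscript when the size is clear. Note that $J=J^\dag=J^{-1}=-J^\#$. A constant unitary change of basis leads to the annihilation--creation coordinates of \cite{ZJ13}, in which $J=\mathrm{diag}(I,-I)$. A square matrix is \emph{flat-unitary} if $X^\flat X=I$, equivalently $X^\dag JX=J$, equivalently $XJX^\dag=J$.

A \emph{filter} is an essentially bounded measurable matrix function with $F[-i\omega]=F[i\omega]^\#$. It acts on $L^2$ signals by multiplying their Fourier transforms, and it maps real signals to real signals. It is \emph{causal} if it belongs to $H^\infty$ of the right half-plane. Relations between matrix functions are understood almost everywhere.

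We also regard filters as functions of $z=(1-s)/(1+s)$ on the unit circle. They then have real Fourier coefficients, causality means membership of $H^\infty$ of the disc, and $s=\infty$ corresponds to $z=-1$. Convergence \emph{in measure} refers to arc length, and \emph{weak*} convergence refers to $L^\infty$. For uniformly bounded sequences both are metrizable, and they imply strong and weak operator convergence on $L^2$, respectively. Standard facts on $H^\infty$ can be found in \cite{Garnett}.

\section{Quantum Linear Systems}

This section fixes the model and the field states.

\subsection{Dynamics}

A quantum linear system $G$ consists of $n\geq0$ oscillators, with quadrature vector $x$, coupled to $m$ boson fields with annihilation operators $b(t)$. The input quadratures
\[
w=\frac1{\sqrt2}\begin{bmatrix}b+b^\#\\-i(b-b^\#)\end{bmatrix},
\]
where $b^\#$ is the vector of creation operators, satisfy $[w(t),w(r)^T]=i\Theta\,\delta(t-r)$. From the initial time $t_0$ on, the system and its output $y$ obey
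\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t).
\end{equation}
For $t<t_0$ we put $y(t)=w(t)$. The matrices are real and satisfy
\begin{equation}\label{eq:PR}
A\Theta_n+\Theta_nA^T+B\Theta B^T=0,\quad \Theta_nC^T+B\Theta D^T=0,\quad D\Theta D^T=\Theta,\quad DD^T=I .
\end{equation}
These identities hold exactly when (\ref{eq:sys}) comes from a scattering matrix, a linear coupling and a quadratic Hamiltonian \cite{JNP08,GJN10}. This is the class of systems considered in \cite{ZJ13}. The system is \emph{asymptotically stable} if $A$ is Hurwitz. Its transfer function is $\Xi_G[s]=D+C(sI-A)^{-1}B$.

\subsection{Flat-unitary transfer functions and their realization}

Let $\mathcal S_m$ be the set of transfer functions of asymptotically stable systems with $m$ channels. The next lemma is a form of the frequency domain realizability criterion of Shaiju and Petersen \cite{SP12}. A short proof is included in the Appendix.

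\begin{lemma}\label{lem:real}
If $Ce^{At}\to0$ as $t\to\infty$, then $\Xi_G$ is a causal flat-unitary filter. Conversely, every rational causal flat-unitary filter of size $2m$ that equals $I$ at $s=\infty$ belongs to $\mathcal S_m$.
\end{lemma}

\subsection{Field states}

A stationary squeezed field is not a density operator on Fock space, so we describe states by their characteristic functions. Let $\mathfrak L=L^2(\mathbb R,\mathbb R^{2m})$. For $f\in\mathfrak L$ put $w(f)=\int f(t)^Tw(t)dt$ and $W(f)=e^{iw(f)}$. Then
\[
W(f)W(g)=e^{-i\langle f,\Theta g\rangle/2}W(f+g).
\]
A \emph{field state} $\rho$ is a positive normalized linear functional on the span of these operators whose characteristic function $\chi(f)=\rho(W(f))$ is continuous on $\mathfrak L$.

A sequence of field states \emph{converges} to a field state if the characteristic functions converge pointwise. By the quantum L\'evy continuity theorem \cite{CH71,LSW18}, this is the same as trace norm convergence of the reduced density operators on every finite set of temporal modes.

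\begin{lemma}\label{lem:RL}
For every field state, $\chi(f)\to0$ as $\|f\|\to\infty$.
\end{lemma}
\begin{IEEEproof}
Put $h=\pi\Theta f/\|f\|^2$, so that $W(h)$ anticommutes with $W(f)$. Let $\Omega$ be the cyclic vector of the Gelfand--Naimark--Segal (GNS) representation, and let $\Omega'=W(h)\Omega$. The expectations of $W(f)$ in $\Omega$ and $\Omega'$ are $\chi(f)$ and $-\chi(f)$. Hence
\[
|\chi(f)|^2\leq\|\Omega-\Omega'\|^2=2-2\,\mathrm{Re}\,\chi(h),
\]
and $\|h\|=\pi/\|f\|\to0$.
\end{IEEEproof}

\subsection{Gaussian field states}\label{sec:gauss}

A \emph{spectrum} is a matrix function
\[
R=\tfrac12(P+J)\geq0,
\]
where $P$ is a Hermitian filter, the symmetrized spectral density. Spectra are thus bounded by definition. Primes and subscripts on $R$ and $P$ always correspond. The zero mean stationary Gaussian state $\rho_R$ has characteristic function $\exp(-\langle f,Pf\rangle/4)$. The vacuum has $P=I$.

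Positivity of $R$ at $\omega$ and at $-\omega$ gives $-P\leq J\leq P$. Hence $P>0$ and $\|P^{-1/2}JP^{-1/2}\|\leq1$, that is, $JP^{-1}J\leq P$. Therefore
\begin{equation}\label{eq:c}
c^{-1}I\leq P\leq cI,\qquad c=\|P\|_\infty .
\end{equation}

The spectrum is \emph{pure} if $P$ is flat-unitary. For any positive flat-unitary matrix $P$ we have $JPJ=P^{-1}$. Thus $Y=\frac12\log P$ satisfies $Y^\flat=-Y$, and $P^{1/2}=e^Y$ is flat-unitary too.

\section{Approximation by stable quantum linear systems}

Here we construct the systems needed for the converse. We first approximate without regard to stability. We then remove the unstable poles by a substitution that preserves the flat-unitary property exactly.

\subsection{Rational flat-unitary filters}

\begin{lemma}\label{lem:rat}
Every flat-unitary filter $S$ is an almost everywhere limit of rational flat-unitary filters that equal $I$ at $z=-1$. Their norms are bounded by a constant depending only on an upper bound for $\|S\|_\infty$.
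\end{lemma}
\begin{IEEEproof}
For $\omega>0$ let $Y=\frac12\log(SS^\dag)$. Then $Y^\flat=-Y$ and $\|Y\|\leq\log\|S\|_\infty$. The matrix $e^{-Y}S$ is unitary and flat-unitary, so it commutes with $J$. Its principal logarithm $Z$ therefore satisfies $Z^\flat=-Z$ and $\|Z\|\leq\pi$. Extend $Y$ and $Z$ to $\omega<0$ by conjugation.

Choose an integer $j$, depending only on the bound for $S$, such that $X_1=\tanh(Y/2j)$ and $X_2=\tanh(Z/2j)$ have norm at most $1/2$. With $\kappa(X)=(I+X)(I-X)^{-1}$ we have
\[
S=\kappa(X_1)^j\kappa(X_2)^j .
\]
If $X^\flat=-X$ and $\|X\|\leq1/2$, then $\kappa(X)$ is flat-unitary and $\|\kappa(X)\|\leq3$.

Replace $X_1$ and $X_2$ by their Fej\'er means of order $l$, multiplied by the scalar $1-((2-z-z^{-1})/4)^l$. The results are trigonometric polynomials with real coefficients. They satisfy $X^\flat=-X$ and $\|X\|\leq1/2$, vanish at $z=-1$, and converge almost everywhere to $X_1$ and $X_2$ as $l\to\infty$.
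\end{IEEEproof}

\subsection{Flat-unitary discs with a prescribed centre}

For a matrix $X$ with $I-X$ invertible, define
\[
V(X)=(I-X^\flat)^{-1}(I-X),\qquad T(X)=X^\flat V(X).
\]
Let $\mathcal U$ be the open set of such $X$ for which $T(X)$ has spectral radius less than one. For $X\in\mathcal U$ and $|\zeta|\leq1$ put
\begin{equation}\label{eq:Phi}
\Phi(X,\zeta)=(X+\zeta V)(I+\zeta T)^{-1}=X+\zeta(I-XX^\flat)V(I+\zeta T)^{-1}.
\end{equation}
This is a matrix M\"obius map with $\Phi(X,0)=X$. It is normalized so that no square roots occur, which makes it rational in $X$ and $X^\flat$.

\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item[(i)] For $X\in\mathcal U$ and $|\zeta|=1$ the matrix $\Phi(X,\zeta)$ is flat-unitary. Also $\Phi(X,1)=I$.
\item[(ii)] Suppose $P>0$, $XPJ=PJX$ and $XPX^\dag\leq r^2P$ with $0\leq r<1$. Then $X\in\mathcal U$, and $\Phi(X,\zeta)P\Phi(X,\zeta)^\dag=P$ for $|\zeta|=1$.
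\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both of the matrices
\[
(I-X)^{-1}(I-XX^\flat)(I-X^\flat)^{-1},\qquad (I-X^\flat)^{-1}(I-X^\flat X)(I-X)^{-1}
\]
equal $(I-X)^{-1}+(I-X^\flat)^{-1}-I$. Hence $V^\flat(I-XX^\flat)V=I-X^\flat X$. With $N=X+\zeta V$ and $M=I+\zeta T$, expansion gives
\begin{equation}\label{eq:MN}
M^\flat M-N^\flat N=(1-|\zeta|^2)(I-X^\flat X).
\end{equation}
At $\zeta=1$ we have $M=N=(I-X^\flat)^{-1}(I-X^\flat X)$. This proves (i).

For (ii), use the inner product $u^\dag P^{-1}v$. The conjugate transpose of $XPJ=PJX$ gives $PX^\dag P^{-1}=X^\flat$. So $\flat$ is the Hilbert space adjoint on the unital algebra generated by $X$ and $X^\flat$. In this space $X$ has norm at most $r$, and in particular $I-X$ is invertible.

Suppose $Mv=0$ for some $|\zeta|\leq1$. By (\ref{eq:MN}), $-\|Nv\|^2\geq0$, so $Nv=0$. Then $(I-X^\flat X)v=Mv-X^\flat Nv=0$, so $v=0$. Thus $X\in\mathcal U$. For $|\zeta|=1$, (\ref{eq:MN}) shows that $\Phi$ is unitary for this inner product, which means $\Phi P\Phi^\dag=P$.
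\end{IEEEproof}

\subsection{Stable approximation}

We now substitute a rapidly rotating inner function for $\zeta$. The idea of such a substitution comes from the theory of analytic discs of Poletsky \cite{Poletsky91} and of Bu and Schachermayer \cite{BS92}.

\begin{theorem}\label{thm:approx}
Let $R$ be an $m$-channel spectrum. Let $S_k$, $K_k$, $F_k$ be uniformly bounded sequences of filters, with $S_k$ flat-unitary and $F_k$ causal, such that
\begin{equation}\label{eq:hyp}
K_kPJ=PJK_k,\qquad K_kPK_k^\dag\leq P,\qquad F_k-S_kK_k\to0\ \text{ in measure}.
\end{equation}
Then there is a uniformly bounded sequence $\Xi_k\in\mathcal S_m$ such that
\[
\Xi_k-F_k\to0\ \text{ weak*},\qquad \Xi_kP\Xi_k^\dag-S_kPS_k^\dag\to0\ \text{ in measure}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: rational data.} The hypotheses and conclusions are unaffected by uniformly bounded changes of $S_k$ and $F_k$ that tend to zero in measure and keep them flat-unitary and causal, respectively. By Lemma \ref{lem:rat} and Fej\'er's theorem we may therefore assume that $S_k$ is rational with $S_k(-1)=I$, and that $F_k$ is a polynomial in $z$. Then $L_k=S_k^{-1}F_k$ is a rational filter, $\|L_k\|_\infty\leq c_1$ for some $c_1\geq1$, and $L_k-K_k\to0$ in measure.

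\emph{Step 2: moving into the domain of $\Phi$.} Take $c$ from (\ref{eq:c}). Let $\mathcal K$ be the set of matrices $X$ for which there is a Hermitian matrix $P_0$ with
\[
c^{-1}I\leq P_0\leq cI,\qquad XP_0J=P_0JX,\qquad XP_0X^\dag\leq P_0 .
\]
This set is compact. It is invariant under entrywise conjugation and under multiplication by scalars of modulus at most one. It contains $K_k(z)$ for almost every $z$.

Fix $r\in(0,1)$. By Lemma \ref{lem:disc}(ii), $r\mathcal K\subset\mathcal U$, and $\|\Phi(X,\zeta)\|\leq c$ for $X\in r\mathcal K$ and $|\zeta|=1$. By compactness there is $\eta\in(0,1)$ such that the closed $\eta$-neighbourhood $\mathcal N$ of $r\mathcal K$ lies in $\mathcal U$ and
\begin{equation}\label{eq:bound}
\|\Phi(X,\zeta)\|\leq c+1\qquad(X\in\mathcal N,\ |\zeta|=1).
\end{equation}

Let $E_k$ be the set of points of the circle where $\mathrm{dist}(L_k(z),\mathcal K)\geq\eta$. It is closed and invariant under conjugation, and its measure tends to zero. Choose smooth functions $\varphi_k\geq0$ on the circle, invariant under conjugation, with $\varphi_k\geq1$ on $E_k$ and $\int\varphi_k\to0$. Let $\tilde\varphi_k$ be the conjugate function, and put
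\[
h_k=\exp\bigl(-\lambda(\varphi_k+i\tilde\varphi_k)\bigr),\qquad e^{-\lambda}=\eta/(2c_1).
\]
This is a scalar causal filter, continuous on the closed disc, with $|h_k|\leq1$ everywhere and $|h_k|\leq\eta/(2c_1)$ on $E_k$. Its value at $z=0$ tends to one. Since the mean of $|h_k-1|^2$ is at most $2-2h_k(0)$, we have $h_k\to1$ in measure.

Fej\'er means of $h_k$ of sufficiently high order give real polynomials $g_k$ with
\[
|g_k|\leq1\ \text{ on the circle},\qquad |g_k|\leq\eta/c_1\ \text{ on }E_k,\qquad g_k\to1\ \text{ in measure}.
\]
Put $X_k=rg_kL_k$. Off $E_k$, $X_k(z)$ is within $\eta$ of $r\mathcal K$. On $E_k$, it is within $\eta$ of $0\in r\mathcal K$. Thus $X_k(z)\in\mathcal N$ at \emph{every} point of the circle. Also $X_k-rK_k\to0$ in measure.

\emph{Step 3: removing the unstable poles.} On the circle $X_k(z)^\flat=-\Theta X_k(1/z)^T\Theta$. Hence
\[
T_k=T(X_k),\qquad Q_k=S_k(I-X_kX_k^\flat)V(X_k)
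\]
extend to real rational functions with no poles on the circle. Choose a real finite Blaschke product $\beta_k$ such that $\beta_kT_k$ and $\beta_kQ_k$ have no poles in the disc. Put $\zeta_k=\pm z^k\beta_k$, with the sign chosen so that $\zeta_k(-1)=1$. By (\ref{eq:Phi}),
\begin{equation}\label{eq:Xi}
\Xi_k^{(r)}:=S_k\Phi(X_k,\zeta_k)=rg_kF_k+\zeta_kQ_k(I+\zeta_kT_k)^{-1}.
\end{equation}

The function $\zeta_kT_k$ is analytic on the closed disc, and its spectral radius is less than one at every point of the circle. By compactness, the series $\sum_j(-\zeta_kT_k)^j$ converges uniformly on the circle. By the maximum principle it converges uniformly on the closed disc. So $\Xi_k^{(r)}$ is a real rational function with no poles in the closed disc. By Lemma \ref{lem:disc}(i) it is flat-unitary on the circle and equals $I$ at $z=-1$. Lemma \ref{lem:real} gives $\Xi_k^{(r)}\in\mathcal S_m$. By (\ref{eq:bound}),
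\[
\|\Xi_k^{(r)}\|_\infty\leq(c+1)\sup_j\|S_j\|_\infty ,
\]
and this bound depends on neither $k$ nor $r$.

\emph{Step 4: convergence.} The last term in (\ref{eq:Xi}) is uniformly bounded, and its Fourier coefficients of index less than $k$ vanish. It therefore tends to zero weak*, and so does $\Xi_k^{(r)}-rF_k$.

By uniform continuity of $\Phi$ for $X\in\mathcal N$ and $|\zeta|=1$,
\[
\Phi(X_k,\zeta_k)-\Phi(rK_k,\zeta_k)\to0\quad\text{in measure}.
\]
By Lemma \ref{lem:disc}(ii), $\Phi(rK_k,\zeta_k)P\Phi(rK_k,\zeta_k)^\dag=P$. Hence $\Xi_k^{(r)}P\Xi_k^{(r)\dag}-S_kPS_k^\dag\to0$ in measure.

Both modes of convergence are metrizable on bounded sets. We may therefore take $\Xi_k=\Xi_k^{(r_k)}$, with $r_k\to1$ sufficiently slowly.
\end{IEEEproof}

\begin{corollary}\label{cor:cara}
A filter of size $2m$ is an almost everywhere limit of a uniformly bounded sequence in $\mathcal S_m$ if and only if it is causal and flat-unitary.
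\end{corollary}
\begin{IEEEproof}
Both properties pass to such limits. Conversely, given such a filter $F$, apply Theorem \ref{thm:approx} with $P=K_k=I$ and $S_k=F_k=F$. Then $\Xi_k\to F$ weak* and $\int\mathrm{Tr}[\Xi_k\Xi_k^\dag]\to\int\mathrm{Tr}[FF^\dag]$. So $\Xi_k\to F$ in $L^2$ of the circle, and a subsequence converges almost everywhere.
\end{IEEEproof}

\emph{Example 1.} The filter $\mathrm{diag}\bigl(1+2e^{-s},\,e^{-s}/(2+e^{-s})\bigr)$ is causal and flat-unitary. It squeezes at arbitrarily high frequencies and has no limit as $\omega\to\infty$. By Corollary \ref{cor:cara}, it is nevertheless an almost everywhere limit of stable one-channel systems with uniformly bounded gain.

\section{Photon-Gaussian states}

\subsection{The class of states}

Extend $f\mapsto w(f)$ linearly to complex $f$. For a matrix $\xi=[\xi_1\ \cdots\ \xi_\ell]$ with columns in $L^2(\mathbb R,\mathbb C^{2m})$, let
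\[
\Pi_\xi=w(J\xi_1)\cdots w(J\xi_\ell),\qquad \rho_{\xi,R}(\,\cdot\,)=\rho_R(\Pi_\xi^*\,\cdot\,\Pi_\xi),
\]
where it is assumed that $\rho_R(\Pi_\xi^*\Pi_\xi)=1$. For $\ell=m$ these are the photon-Gaussian states of \cite[Definition 1]{ZJ13} with bounded spectral density. The $\xi_k$ are the first $m$ columns of the pulse matrix used there, written in quadratures. We work with a larger class.

\begin{definition}
The class $\mathcal G$ consists of the field states whose characteristic function has the form
\[
\chi(f)=q(f)\exp\bigl(-\tfrac14\langle f,Pf\rangle\bigr),
\]
where $R$ is a spectrum and $q(f_k)\to q(f)$ whenever $f_k\to f$ weakly in $\mathfrak L$. We denote such a state by $\rho[q,R]$.
\end{definition}

\begin{proposition}\label{prop:class}
A state in $\mathcal G$ determines $q$ and $R$. For every spectrum $R$, the class $\mathcal G$ contains the states $\rho_{\xi,R}$ and, more generally, all density operators on the GNS space of $\rho_R$. These states have spectrum $R$. In particular, $\mathcal G$ contains every density operator on Fock space.
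\end{proposition}
\begin{IEEEproof}
The translates $f(\cdot-\tau)$ tend weakly to zero as $\tau\to\infty$, and $q(0)=1$. Hence $\chi(f(\cdot-\tau))\to\exp(-\langle f,Pf\rangle/4)$. This determines $P$, and then $q$.

If $\Pi$ is a polynomial in field operators, Wick's formula shows that for the state $\rho_R(\Pi^*\cdot\Pi)$ the factor $q$ is a polynomial in finitely many bounded linear functionals of $f$. Polynomial vectors are dense in the GNS space, so finite mixtures of these states are dense in trace norm among its density operators. Trace norm convergence implies uniform convergence of $q$ on bounded subsets of $\mathfrak L$. This preserves the required continuity, because weakly convergent sequences are bounded.
\end{IEEEproof}

\subsection{The transfer theorem and its converse}

Let the oscillators be in a state $\sigma$ at time $t_0$, uncorrelated with an input state $\rho$. We say that $G$ has the \emph{steady-state output} $\rho_{out}$ if $\rho_{out}$ is a field state and
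\[
\lim_{t_0\to-\infty}(\sigma\otimes\rho)\bigl(e^{iy(f)}\bigr)=\chi_{out}(f)
\]
for every density operator $\sigma$ and every compactly supported $f\in\mathfrak L$.

\begin{definition}
Let $\rho$ be an $m$-channel input state. A field state is \emph{attainable} from $\rho$ if it is the limit of the steady-state outputs of a sequence of asymptotically stable systems. Each system may have finitely many auxiliary channels, whose inputs are in the vacuum and whose outputs are discarded. The state is \emph{directly attainable} if the systems can be chosen with no auxiliary channels.
\end{definition}

No bound on the gain of the systems is assumed in this definition. The following is our main result. Its proof is in the Appendix.

\begin{theorem}\label{thm:main}
Let $\rho=\rho[q,R]\in\mathcal G$ be an $m$-channel input state.
\begin{enumerate}
\item[(a)] An $m$-channel system $G$ has a steady-state output if and only if $Ce^{At}\to0$ as $t\to\infty$. In that case the convergence holds for all $f\in\mathfrak L$, and
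\[
\rho_{out}=\rho[\,q\circ\Xi_G^\dag,\ \Xi_GR\,\Xi_G^\dag\,].
\]
If $\rho=\rho_{\xi,R}$, then $\rho_{out}=\rho_{\Xi_G\xi,\ \Xi_GR\Xi_G^\dag}$.

\item[(b)] The states attainable from $\rho$ are exactly the states $\rho[q\circ F^\dag,R']$, where $F$ is any causal filter and $R'$ is any spectrum with
\begin{equation}\label{eq:ineq}
R'\geq FRF^\dag .
\end{equation}
Each of them can be attained with $2m$ auxiliary channels and uniformly bounded transfer functions.

\item[(c)] Every directly attainable state has $\det P'\geq\det P$. A state $\rho[q',R']\in\mathcal G$ with $\det P'=\det P$ is directly attainable if and only if both of the following hold:
\begin{itemize}
\item $PJ$ and $P'J$ have the same eigenvalues, with multiplicities, at almost every frequency;
\item there is a causal filter $F$ with
\begin{equation}\label{eq:direct}
q'=q\circ F^\dag,\qquad R'\geq FRF^\dag,\qquad FPJ=P'JF .
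\end{equation}
\end{itemize}

\item[(d)] Let $R$ and $R'$ be pure. Then (\ref{eq:ineq}) holds if and only if $P'^{-1/2}FP^{1/2}$ is a contraction commuting with $J$, and every attainable state with spectrum $R'$ is directly attainable.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
For bounded spectral densities, part (a) contains \cite[Theorem 5]{ZJ13}. Its condition is strictly weaker than asymptotic stability: take $A=\mathrm{diag}(-1,1)$, $B=\mathrm{diag}(0,-1)$, $C=\mathrm{diag}(1,0)$ and $D=I$. In (b)--(d), the systems constructed depend only on $F$, $R$ and $R'$. One sequence therefore serves for all inputs with spectrum $R$.}
\end{remark}

\emph{Example 2.} (Thermal input) Let $P=3I$. Taking $F=0$ in (b) shows that the vacuum is attainable. By (c) it is not directly attainable. So the assumption in (d) that $R$ is pure cannot be dropped.

\emph{Example 3.} (Squeezing on a band) Let $m=1$, and let the input be any density operator on Fock space. Let $R'$ be a pure spectrum such that both $\{P'=I\}$ and $\{P'\neq I\}$ have positive measure. By (d), a causal filter satisfying (\ref{eq:ineq}) has, in annihilation--creation coordinates, the form
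\[
F=P'^{1/2}\begin{bmatrix}u_1&0\\0&u_2\end{bmatrix}=\begin{bmatrix}\alpha u_1&\beta u_2\\ \beta^*u_1&\alpha u_2\end{bmatrix},
\]
where $\beta=0$ exactly on $\{P'=I\}$. An $H^\infty$ function that vanishes on a set of positive measure is zero. So the off-diagonal entries are zero, which forces $u_1=u_2=0$ on $\{P'\neq I\}$. The diagonal entries are then zero as well.

Hence the only attainable state with spectrum $R'$ is the Gaussian state $\rho_{R'}$, and it is directly attainable. For $\ell=1$, the non-Gaussian states $\rho_{\xi',R'}$ belong to the class of \cite{ZJ13}, but no photon input can be steered towards them.

\section{Pulse and spectrum synthesis}

We first state the converse in terms of the data in (\ref{eq:R}) and (\ref{eq:xi}). Here $\|\cdot\|_2$ is the $L^2$ norm built from the Frobenius norm.

\begin{corollary}\label{cor:data}
Let $\rho_{\xi,R}$ be given, let $R'$ be a spectrum, and let $\xi'$ be a square integrable matrix function of the same size as $\xi$. The following are equivalent.
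\begin{enumerate}
\item[(i)] There is a uniformly bounded sequence $\Xi_k\in\mathcal S_m$ with $\Xi_k\xi\to\xi'$ in $L^2$ and $\Xi_kR\Xi_k^\dag\to R'$ in measure.
\item[(ii)] $PJ$ and $P'J$ have the same eigenvalues with multiplicities, $\|P'^{-1/2}\xi'\|_2=\|P^{-1/2}\xi\|_2$, and some causal filter $F$ satisfies
\[
\xi'=F\xi,\qquad R'\geq FRF^\dag,\qquad FPJ=P'JF .
\]
\end{enumerate}
When these hold, $\rho_{\xi',R'}$ is directly attainable from $\rho_{\xi,R}$.
\end{corollary}
\begin{IEEEproof}
Put $P_k=\Xi_kP\Xi_k^\dag$. Then $\|P_k^{-1/2}\Xi_k\xi\|_2=\|P^{-1/2}\xi\|_2$. If $P_k\to P'$ boundedly in measure, then $P_k^{\pm1/2}\to P'^{\pm1/2}$ strongly, by (\ref{eq:c}).

Assume (i). The norm identity passes to the limit. The remaining conditions hold for any weak* limit point $F$ of $\Xi_k$, by the necessity arguments for Theorem \ref{thm:main}(b) and (c).

Assume (ii). The sufficiency argument for Theorem \ref{thm:main}(c) gives a uniformly bounded sequence with $\Xi_k\to F$ weak* and $P_k\to P'$ in measure. Then $P_k^{-1/2}\Xi_k\xi\to P'^{-1/2}\xi'$ weakly. The norms are equal, so the convergence is strong, and $\Xi_k\xi\to\xi'$ in $L^2$.

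Finally, every term in Wick's formula is continuous under the convergence in (i). So the outputs $\rho_{\Xi_k\xi,R_k}$ converge to $\rho_{\xi',R'}$.
\end{IEEEproof}

For a single photon we obtain a necessary and sufficient counterpart of \cite[Theorem 6]{ZJ13}. It needs no rationality assumption, and it allows active systems. For $\nu\in L^2(\mathbb R,\mathbb C^m)$, let $|1_\nu\rangle$ be the one-photon vector with wavepacket $\nu$.

\begin{corollary}
Let $\|\nu\|=1$. The density operators on Fock space that are attainable from $|1_\nu\rangle$ are exactly
\[
|1_{u\nu}\rangle\langle1_{u\nu}|+(1-\|u\nu\|^2)\,|0\rangle\langle0|,
\]
where $u$ is a complex $m\times m$ function in $H^\infty$ with $\|u\|_\infty\leq1$. All of them are directly attainable. In particular, a single-photon state $|1_{\nu'}\rangle$ is attainable if and only if $\nu'[i\omega]=u[i\omega]\nu[i\omega]$ for such a function $u$.
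\end{corollary}
\begin{IEEEproof}
Here $P=P'=I$. By Theorem \ref{thm:main}(d), the admissible $F$ are the causal contractions commuting with $J$. These are the filters that act on $f_c=f_1+if_2$ by multiplication with such a function $u$, where $f_1,f_2$ are the two halves of $f$. The input has $q(f)=1-\frac12|\langle f_c,\nu\rangle|^2$. Hence $q(F^\dag f)=1-\frac12|\langle f_c,u\nu\rangle|^2$, which corresponds to the stated mixture.
\end{IEEEproof}

\section{Conclusions}

For photon-Gaussian inputs with bounded spectral density, and for the larger class $\mathcal G$, the two transfer relations have a converse. A causal filter and one matrix inequality describe every limit of steady-state outputs when auxiliary vacuum channels are allowed. The same description holds without those channels when both Gaussian parts are pure. For mixed Gaussian parts with equal determinants, direct attainability requires in addition equal eigenvalues and an intertwining relation.

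Two questions are not settled here. We do not characterize direct attainability when $\det P'>\det P$ on a set of positive measure. We also give no bound on the number of oscillators needed for a prescribed accuracy.

\appendix
\section*{Proofs}

\emph{Proof of Lemma \ref{lem:real}.} Let $(A,B,C,D)$ be any real realization of a function $\Xi$. Suppose $Z=-Z^T$ solves $AZ+ZA^T+B\Theta B^T=0$, and put $N=ZC^T+B\Theta D^T$. Substituting $B\Theta B^T=(sI-A)Z+Z(-sI-A^T)$ gives
\begin{equation}\label{eq:para}
\Xi[s]\Theta\,\Xi[-s]^T=D\Theta D^T+C(sI-A)^{-1}N-N^T(-sI-A^T)^{-1}C^T .
\end{equation}
For a quantum linear system take $Z=\Theta_n$. Then $N=0$, so $\Xi_G$ is flat-unitary. If $Ce^{At}\to0$, the decay is exponential, so $\Xi_G$ is a causal filter.

Conversely, take a minimal real realization of the given filter. Then $A$ is Hurwitz and $D=I$. Let $Z=\int_0^\infty e^{At}B\Theta B^Te^{A^Tt}dt$. The left side of (\ref{eq:para}) equals $\Theta$. The last two terms on the right are strictly proper and have no common pole, so both vanish. Observability gives $N=0$.

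If $Zv=0$, then $N^Tv=0$ gives $B^Tv=0$, and the Lyapunov equation gives $ZA^Tv=0$. So $\ker Z$ is an $A^T$-invariant subspace of $\ker B^T$, and it is trivial by controllability. A real change of state coordinates takes the invertible skew-symmetric matrix $Z$ to $\Theta_n$. In these coordinates (\ref{eq:PR}) holds. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm:main}(a).} For compactly supported $f$, solving (\ref{eq:sys}) gives $y(f)=v^Tx(t_0)+w(f_{t_0})$. Here
\[
v=\int_{t_0}^\infty e^{A^T(t-t_0)}C^Tf(t)dt,
\]
$f_{t_0}(r)=f(r)$ for $r<t_0$, and
\[
f_{t_0}(r)=D^Tf(r)+\int_r^\infty B^Te^{A^T(t-r)}C^Tf(t)dt\qquad(r\geq t_0).
\]
Therefore
\begin{equation}\label{eq:finite}
(\sigma\otimes\rho)\bigl(e^{iy(f)}\bigr)=\mathrm{Tr}\bigl[\sigma e^{iv^Tx(t_0)}\bigr]\,\chi(f_{t_0}).
\end{equation}

Suppose $Ce^{At}\to0$. Since the decay is exponential, these formulas extend to all $f\in\mathfrak L$. As $t_0\to-\infty$ we have $v\to0$, because translates of an $L^2$ function tend weakly to zero. Also $f_{t_0}\to\Xi_G^\dag f$ in norm, because $f_{t_0}$ equals $\Xi_G^\dag f$ on $[t_0,\infty)$ and $f$ elsewhere. So (\ref{eq:finite}) tends to
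\[
\chi(\Xi_G^\dag f)=q(\Xi_G^\dag f)\exp\bigl(-\tfrac14\langle f,\Xi_GP\Xi_G^\dag f\rangle\bigr).
\]
Since $\Xi_GJ\Xi_G^\dag=J$, this is the stated output.

The map $\alpha:W(f)\mapsto W(\Xi_G^\dag f)$ preserves the commutation relations. We have shown that $\rho_{out}=\rho\circ\alpha$, and in particular $\rho_R\circ\alpha=\rho_{\Xi_GR\Xi_G^\dag}$. On field operators, $\alpha$ sends $w(J\Xi_G\xi_k)$ to $w(\Xi_G^\dag J\Xi_G\xi_k)=w(J\xi_k)$. Hence
\[
\rho_{\xi,R}\bigl(\alpha(W(f))\bigr)=(\rho_R\circ\alpha)\bigl(\Pi_{\Xi_G\xi}^*W(f)\Pi_{\Xi_G\xi}\bigr),
\]
which is the formula for $\rho_{\xi,R}$. Taking $f=0$ gives its normalization.

Conversely, suppose a steady-state output exists. Fix a compactly supported $f$, and take $\tau>0$ with $\chi_{out}(\tau f)\neq0$. Compare (\ref{eq:finite}) at $\tau f$ for the ground state and for the coherent state with mean $x_0$. The ratio is $e^{i\tau v^Tx_0}$, and it must tend to one for every $x_0$. Averaging over a standard Gaussian $x_0$ gives $e^{-\tau^2|v|^2/2}\to1$, so $v\to0$.

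For $t_0$ below the support of $f$ we have $v=e^{-A^Tt_0}\int e^{A^Tt}C^Tf(t)dt$. As $f$ varies, these integrals form a subspace of $\mathbb R^{2n}$. It is closed, so it contains the range of $C^T$, as one sees by concentrating $f$ near $t=0$. Hence $Ce^{At}\to0$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm:main}(b).} Let $[\Xi_k^{11}\ \ \Xi_k^{12}]$ be the rows of the $k$th transfer function that belong to the retained outputs, with $\Xi_k^{12}$ acting on the auxiliary inputs. By (a), the retained output has characteristic function
\begin{equation}\label{eq:chik}
\chi_k(f)=\chi(\Xi_k^{11\dag}f)\,e^{-\|\Xi_k^{12\dag}f\|^2/4}=q(\Xi_k^{11\dag}f)\,e^{-\langle f,P_kf\rangle/4},
\end{equation}
where $P_k=\Xi_k^{11}P\Xi_k^{11\dag}+\Xi_k^{12}\Xi_k^{12\dag}$.

\emph{Necessity.} Suppose $\chi_k\to\chi'$ pointwise, where $\chi'$ belongs to a field state. If $\|\Xi_k^{11\dag}f\|$ or $\|\Xi_k^{12\dag}f\|$ were unbounded for some $f$, then Lemma \ref{lem:RL} and (\ref{eq:chik}) would give $\chi'(\tau f)=0$ for all $\tau\neq0$. This contradicts continuity at zero. By the uniform boundedness principle, $\Xi_k^{11}$ and $\Xi_k^{12}$ are uniformly bounded.

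Pass to a subsequence along which $\Xi_k^{11}\to F$ and $P_k\to P'$ weak*. The filter $F$ is causal, since $H^\infty$ is weak* closed. By (\ref{eq:chik}) and the weak continuity of $q$,
\[
\chi'(f)=q(F^\dag f)\,e^{-\langle f,P'f\rangle/4}.
\]
The flat-unitary property gives
\[
R_k-\Xi_k^{11}R\,\Xi_k^{11\dag}=\tfrac12\Xi_k^{12}(I+J)\Xi_k^{12\dag}\geq0 .
\]
So for every $g\in L^2(\mathbb R,\mathbb C^{2m})$, weak lower semicontinuity of the norm yields
\[
\|R^{1/2}F^\dag g\|^2\leq\liminf_k\|R^{1/2}\Xi_k^{11\dag}g\|^2\leq\lim_k\langle g,R_kg\rangle=\langle g,R'g\rangle .
\]
This is (\ref{eq:ineq}). It also shows that $R'$ is a spectrum.

\emph{Sufficiency.} Let $F$ be causal and satisfy (\ref{eq:ineq}). Using that inequality at $\omega$, and its conjugate at $-\omega$, we get
\begin{equation}\label{eq:Ypm}
Y_\pm:=\tfrac12\bigl(P'\pm J-F(P\pm J)F^\dag\bigr)\geq0 .
\end{equation}
Let $\hat J=J_m\oplus J_{2m}$, which is $J_{3m}$ after a permutation of coordinates. Fix a unitary matrix $U$ with $UJ_{2m}U^\dag=\mathrm{diag}(I_{2m},-I_{2m})$. For $\omega>0$ put
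\[
E=[\,Y_+^{1/2}\ \ Y_-^{1/2}\,]U,\qquad \Gamma_1=[\,F\ \ E\,].
\]
Then $EE^\dag=P'-FPF^\dag$ and $EJ_{2m}E^\dag=J-FJF^\dag$. In particular $\Gamma_1\hat J\Gamma_1^\dag=J$.

The form $\hat J$ therefore has signature $(m,m)$ on the range of $\hat J\Gamma_1^\dag$. On the $\hat J$-orthogonal complement of that range, which is $\ker\Gamma_1$, it has signature $(2m,2m)$. The Hermitian matrix $H=\hat J-\Gamma_1^\dag J\Gamma_1$ annihilates the first subspace and agrees with $\hat J$ on the second. So $H$ has exactly $2m$ positive and $2m$ negative eigenvalues.

A measurable diagonalization of $H$ gives a bounded $4m\times6m$ function $\Gamma_2$ with $\Gamma_2^\dag J_{2m}\Gamma_2=H$. The square matrix $S$ with block rows $\Gamma_1,\Gamma_2$ satisfies $S^\dag\hat JS=\hat J$. Extend it to $\omega<0$ by conjugation. It is then a flat-unitary filter with upper left block $F$.

Let $S^{21}$ be its lower left block, and let $S_k^{21}$ be the Fej\'er mean of $S^{21}$ of order $k$. Apply Theorem \ref{thm:approx} on $3m$ channels, with $P\oplus I$ in place of $P$ and with
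\[
S_k=\begin{bmatrix}I&0\\0&z^kI\end{bmatrix}S,\qquad K_k=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad F_k=\begin{bmatrix}F&0\\z^kS_k^{21}&0\end{bmatrix}.
\]
Here $z^kS_k^{21}$ is a polynomial, so $F_k$ is causal. The conditions (\ref{eq:hyp}) hold because $S_k^{21}\to S^{21}$ in measure. The upper left block of $S_k(P\oplus I)S_k^\dag$ is $FPF^\dag+EE^\dag=P'$.

We obtain a uniformly bounded sequence $\Xi_k\in\mathcal S_{3m}$ with $\Xi_k^{11}\to F$ weak* and $P_k\to P'$ in measure. By (\ref{eq:chik}),
\[
\chi_k(f)\to q(F^\dag f)\,e^{-\langle f,P'f\rangle/4}.
\]
The limit is continuous, and positivity passes to pointwise limits. So it is the characteristic function of a field state, namely $\rho[q\circ F^\dag,R']$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm:main}(c).} \emph{Necessity.} Take the subsequence from the necessity proof of (b), now with $\Xi_k^{11}=\Xi_k$ and $P_k=\Xi_kP\Xi_k^\dag$. By Proposition \ref{prop:class}, the weak* limit of $P_k$ is the $P'$ of the limit state, and the first two conditions in (\ref{eq:direct}) hold.

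Since $|\det\Xi_k|=1$, we have $\det P_k=\det P$. The inequality of arithmetic and geometric means gives
\[
\mathrm{Tr}[P'^{-1}P_k]\geq2m\,(\det P/\det P')^{1/(2m)} .
\]
The left side tends weak* to $2m$. Hence $\det P'\geq\det P$.

Now suppose $\det P'=\det P$. The eigenvalues $\mu_j>0$ of $P'^{-1/2}P_kP'^{-1/2}$ then have product one, so
\[
\mathrm{Tr}[P'^{-1}P_k]-2m=\sum_j(\mu_j-1-\log\mu_j).
\]
The integral of the left side over the circle tends to zero. Each term on the right is nonnegative, and is small only when $\mu_j$ is near one. Therefore $P_k\to P'$ in measure.

The flat-unitary property gives $\Xi_kPJ=P_kJ\Xi_k$. Thus $P_kJ$ is similar to $PJ$, and in the limit $P'J$ has the same characteristic polynomial as $PJ$. Taking weak* limits in the same identity gives $FPJ=P'JF$.

\emph{Sufficiency.} The Hermitian matrices $H=P^{1/2}JP^{1/2}$ and $H'=P'^{1/2}JP'^{1/2}$ are similar to $PJ$ and $P'J$, so they have the same eigenvalues. For $\omega>0$ choose a measurable unitary $O$ with $O^\dag H'O=H$. Put $S=P'^{1/2}OP^{-1/2}$, and extend it by conjugation. By (\ref{eq:c}), $S$ is a filter. It satisfies
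\[
S^\dag JS=J,\qquad SPS^\dag=P',\qquad SPJ=P'JS .
\]
Adding the two inequalities (\ref{eq:Ypm}) gives $FPF^\dag\leq P'$. Together with (\ref{eq:direct}), this shows that $K=S^{-1}F$ commutes with $PJ$ and satisfies $KPK^\dag\leq P$.

Apply Theorem \ref{thm:approx} to the constant sequences $S$, $K$ and $F$. It gives a uniformly bounded sequence $\Xi_k\in\mathcal S_m$ with $\Xi_k\to F$ weak* and $\Xi_kP\Xi_k^\dag\to P'$ in measure. By (\ref{eq:chik}), the outputs converge to $\rho[q',R']$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm:main}(d).} By Section \ref{sec:gauss}, $P^{1/2}$ and $P'^{1/2}$ are flat-unitary. So $PJ$ and $P'J$ are both similar to $J$, and $\det P=\det P'=1$.

Let $\Lambda=P'^{-1/2}FP^{1/2}$, and let $\pi_\pm=(I\pm J)/2$ be the spectral projections of $J$. Since $P\pm J=2P^{1/2}\pi_\pm P^{1/2}$, and likewise for $P'$, the inequalities (\ref{eq:Ypm}) read
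\[
\Lambda\pi_\pm\Lambda^\dag\leq\pi_\pm .
\]
They hold exactly when $\pi_\mp\Lambda\pi_\pm=0$ and $\|\Lambda\|\leq1$. As (\ref{eq:Ypm}) is equivalent to (\ref{eq:ineq}), this proves the first assertion.

When $\Lambda$ commutes with $J$, we have
\[
FPJ=P'^{1/2}\Lambda JP^{-1/2}=P'^{1/2}J\Lambda P^{-1/2}=P'JF .
\]
So the condition in (b) implies both conditions in (c). \hfill$\blacksquare$

\end{document}
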